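# Tight Approximation Bounds for Learning Polytrees and Other Sparse Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Score-based structure learning is often restricted to a sparse class of Bayesian networks, such as the polytrees. We ask how the choice of the class affects the approximability of the optimal score. For polytrees on $n$ nodes with unrestricted parent sets, we give a polynomial-time $2\sqrt n$-approximation, which corrects a recently claimed lower bound of $n^{1-\epsilon}$. Our main result is a dichotomy for all nowhere dense classes of networks that are closed under taking subgraphs. If the class contains every disjoint union of in-stars, then the best approximation factor is $n^{1/2\pm o(1)}$ unless P = NP. Otherwise it is $n^{o(1)}$. When the skeletons exclude a fixed minor, as for bounded treewidth or planarity, the two factors improve to $O(\min\{k,\sqrt n\})$ and $O(1)$, where $k$ is the largest parent set size. The linear dependence on $k$ is optimal unless NP ⊆ BPP. The output always belongs to the class, although the algorithm never tests membership.

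## 1 Introduction

A Bayesian network (BN) describes a joint distribution by means of a directed acyclic graph (DAG) on its variables. In score-based learning, every node has a list of potential parent sets with local scores, and one looks for a DAG of maximum total score. The problem is NP-hard (Chickering, 1996), and its solution may be too dense to interpret or to use for inference.

It is therefore common to prescribe a sparse class of structures. The classical example is the class of *polytrees*, whose skeleton is a forest. Learning them is still NP-hard (Dasgupta, 1999), and Harviainen, Sommer, and Sorge (2026) recently studied their approximability. They show that a greedy algorithm achieves the factor $k+1$ for parent sets of size at most $k$, essentially the factor known for general BNs (Ziegler, 2008). For unrestricted parent sets they state a lower bound of $n^{1-\epsilon}$, again as for general BNs. This suggests that sparsity is of no help in approximation. We thus ask:

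*How does the best approximation factor depend on the class of networks that we are allowed to output?*

We first observe that sparsity does help: polytrees admit a $2\sqrt n$-approximation. Hence the first claim in Theorem 5.3 of Harviainen et al. (2026) cannot hold unless P = NP. Their reduction creates a node for every edge of the input graph, and so it proves the bound $n^{1/2-\epsilon}$.

Our main result answers the question for every sparse class that is closed under taking subgraphs. The notion of sparsity covers bounded treewidth, planarity, excluded minors, and all nowhere dense classes. Only one property of the class turns out to matter, namely whether it contains all disjoint unions of in-stars. If it does, the exponent of the best factor is exactly $1/2$, assuming P ≠ NP. If it does not, the exponent is $0$.

For skeletons of any fixed treewidth we obtain the factor $O(\min\{k,\sqrt n\})$, which is optimal up to a constant in terms of $k$. Approximation algorithms for these networks were asked for by Harviainen et al. (2026). Table 1 lists our results.

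Two obstacles arise beyond polytrees. First, the greedy algorithm fails already for treewidth two and $k=3$. Let a node $p$ have the potential parent set $\{x,y\}$ and a node $q$ the set $\{x,y,p\}$, both with score $2$. Let $n-4$ further nodes have the set $\{x,y\}$ with score $1$. After the greedy algorithm serves $p$ and $q$, every other choice creates a $K_4$ minor. It scores $4$, while $n-4$ is possible.

Second, the output must lie in the given class. The class need not be closed under disjoint unions, and membership in it need not even be decidable.

We show that every sparse network keeps a large share of its score on a very regular subnetwork. This subnetwork certifies that *all* networks of the same shape belong to the class. We then optimize over each shape by rounding a linear program.

**Table 1.** Polynomial-time approximability for monotone classes. The terms are defined in Section 2. The bound $\Omega(k)$ assumes NP ⊄ BPP, and the other lower bounds assume P ≠ NP.

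| Class | Approximation factor | Lower bound | Theorems |
|---|---|---|---|
| Polytrees | $2\sqrt n$ | $n^{1/2-\epsilon}$ | 4.1, 5.3 |
| Uniformly sparse, has all in-star forests | $O(\min\{k,\sqrt n\})$ | $\Omega(k)$ and $n^{1/2-\epsilon}$ | 4.3, 5.3 |
| Uniformly sparse, misses an in-star forest | $O(1)$ | | 4.3 |
| Sparse, has all in-star forests | $n^{1/2+o(1)}$ | $n^{1/2-\epsilon}$ | 4.3, 5.3 |
| Sparse, misses an in-star forest | $n^{o(1)}$ | | 4.3 |
| Out-degree at most $b\ge2$ (not sparse) | $O(n^{1/(b+1)})$ | $n^{1/(b+1)-\epsilon}$ | 5.5 |

**Related work.** The closest earlier algorithm is due to Karger and Srebro (2001); see also Srebro (2003). It achieves a constant factor for Markov networks of fixed treewidth. This corresponds to bounding the treewidth of the moral graph, which also bounds $k$. From their work we take the idea of passing to shallow *windmills* and rounding a linear program. Our windmills additionally have private parts of unbounded size, and we make them fit an arbitrary class.

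Exact and heuristic learning under sparsity constraints is studied by, among others, Korhonen and Parviainen (2013), Scanagatta et al. (2016), and Grüttemeier and Komusiewicz (2022).

Separating small sets from large ones to obtain a square-root factor is a known idea for set packing (Halldórsson et al., 2000). Polytree learning with in-degree $k$ is a special case of weighted matroid $(k+1)$-parity, for which the factor $(1/4+\epsilon)k$ was recently reported for large $k$ (arXiv:2612.07662). We do not improve this leading constant.

## 2 Preliminaries

Let $D$ be a DAG on a set $V$ of $n$ nodes. Its *skeleton* is its underlying undirected graph. We write $D_v$ for the parent set of $v$. If $D_v\neq\emptyset$, we call $v$ a *head* and $\{v\}\cup D_v$ its *family*. An *in-star forest* is a DAG whose families are pairwise disjoint. To *trim* a DAG means to replace some of its parent sets by the empty set.

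The input $\mathcal I$ lists, for each $v\in V$, a collection $\mathcal F_v$ of potential parent sets with rational scores $f_v(S)$. Unlisted sets may not be used. As in Harviainen et al. (2026), the empty set is always listed and $f_v(\emptyset)=0$. The score of $D$ is $f(D)=\sum_v f_v(D_v)$. We let $k\ge1$ be the size of the largest listed set, and we do not assume that $k$ is constant.

A non-empty class $\mathcal D$ of DAGs is *monotone* if it is closed under isomorphism, under deleting arcs and nodes, and under adding isolated nodes. Each such class defines a problem.

> **$\mathcal D$-Learning**
> *Instance:* A node set $V$ with potential parent sets and their scores.
> *Question:* Find a DAG $D\in\mathcal D$ on $V$ that maximizes $f(D)$.

We write PT for the case of polytrees and $D^{\rm opt}$ for an optimal solution. A *$\rho$-approximation algorithm* outputs some $D\in\mathcal D$ with $\rho\cdot f(D)\ge f(D^{\rm opt})$. Trimming preserves membership in $\mathcal D$, so we may assume that all listed non-empty sets have positive score.

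We measure sparsity by the 2-coloring number (Kierstead & Yang, 2003). Given a linear order on the nodes of a graph, let $R(u)$ be the set of nodes $x<u$ such that $x$ is adjacent to $u$, or $x$ and $u$ have a common neighbor $v>u$. The *2-coloring number* is the minimum over all orders of $\max_u |R(u)|+1$.

Let $a(n)$ be the largest 2-coloring number among the skeletons of members of $\mathcal D$ with at most $n$ nodes. We call $\mathcal D$ *sparse* if $a(n)=n^{o(1)}$, and *uniformly sparse* if $a(n)=O(1)$.

The class is uniformly sparse if its skeletons have bounded expansion (Zhu, 2009), and in particular if they exclude a fixed minor. Examples are the polytrees, the planar DAGs, and the DAGs whose skeleton or moral graph has treewidth at most a fixed $w$. The class is sparse if its skeletons form a nowhere dense class (Nešetřil & Ossona de Mendez, 2011).

The graph $K_{t,t}$ has $2t$ nodes and 2-coloring number greater than $t$. Hence for each sparse monotone class there is a constant $t\ge1$ such that no skeleton contains $K_{t,t}$ as a subgraph. We fix this $t$ throughout. Hidden constants and the degrees of polynomial running times may depend on $\mathcal D$.

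## 3 Structural Results

In this section, $\mathcal D$ is a sparse monotone class. We first trim an arbitrary member of $\mathcal D$ to a windmill. We then trim the windmill until its shape alone guarantees membership in $\mathcal D$.

A *windmill of depth $c\ge 0$* is a DAG in which every head $v$ is given a sequence $\sigma_v$ of $c$ distinct parents, its *core*, such that the following holds:

> The families of any two heads intersect exactly in the nodes of the longest common prefix of their cores.

The parents of $v$ outside its core are its *private parents*. Neither $v$ nor its private parents belong to any other family.

**Lemma 3.1.** *Every $D\in\mathcal D$ on $n$ nodes that uses only listed parent sets can be trimmed to a windmill of depth at most $t$ and score at least $f(D)/\gamma(n)$, where*
$$\gamma(n)=(t+1)(2t+5)\,a(n)^{t^2+1}.$$

*Proof.* Write $a=a(n)$, and order the nodes so that $|R(u)|\le a-1$ for all $u$. For a head $v$, list the parents that precede $v$ in increasing order. Let $\sigma_v$ consist of the first $t$ of them, or of all of them if there are fewer. Let $P_v$ be the rest of the family of $v$, including $v$ itself.

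We first show that a node $u$ lies in $P_v$ for at most $\mu=(t+1)a^t$ heads $v$.

- If $v\le u$, then $v\in R(u)\cup\{u\}$. This leaves at most $a$ choices.
- If $v>u$, then $u$ is an earlier parent of $v$ outside $\sigma_v$. Thus $\sigma_v$ consists of $t$ nodes before $u$. They all share the neighbor $v$ with $u$, so they lie in $R(u)$. There are at most $a^t$ such sets of $t$ nodes, and each has fewer than $t$ common neighbors.

**Separating the private parts.** Say that two heads $v$ and $v'$ *conflict* if, possibly after exchanging their names, some node $u\in P_v$ lies in the family of $v'$. We orient each conflict using one such $u$.

1. If $u\le v'$, then $u\in R(v')\cup\{v'\}$. We orient from $v'$ to $v$.
2. If $v'<u\le v$, then $u\in P_{v'}$ and $u\in R(v)\cup\{v\}$. We orient from $v$ to $v'$.
3. If $u$ comes after both heads, then the earlier head lies in the set $R(\cdot)$ of the later one. We orient from the later head to the earlier one.

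The first two rules together give a head at most $a\mu$ outgoing conflicts, and the third gives at most $a$. A graph with an orientation of maximum out-degree $\Delta$ is $(2\Delta+1)$-colorable. So the conflict graph can be colored with at most $(2t+5)a^{t+1}$ colors. We keep only the heads of the color class of highest score. Any two remaining families now intersect only in nodes that belong to both cores.

**Aligning the cores.** Let every node $u$ independently pick a uniformly random subset of $R(u)$ of size at most $t-1$. There are at most $a^{t-1}$ such subsets. Keep a head $v$ if every node $u$ of $\sigma_v$ has picked exactly the nodes that precede it in $\sigma_v$. These nodes do lie in $R(u)$, because of the common neighbor $v$. Hence $v$ is kept with probability at least $a^{-t(t-1)}$, and some outcome retains this fraction of the score.

If two of the retained cores share a node, then they agree up to and including that node. Finally, we keep only the heads whose core has the most profitable length $c\in\{0,\dots,t\}$. The result is a windmill, and the three losses multiply to at most $\gamma(n)$. ∎

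The *tree* of a windmill has one vertex for each prefix of a core, with the empty prefix as its root. The successors of a prefix of length less than $c$ are its extensions by one node. The successors of a full core are the heads with that core. By the windmill property, distinct non-empty prefixes end in distinct nodes.

A *shape* is a triple $(c,\Lambda,s)$ with $0\le c\le t$, $\Lambda\subseteq\{0,\dots,c\}$, and $s\ge0$. A windmill of depth $c$ *has this shape* if

- every head has at most $s$ private parents, and
- for any two heads, the length of the longest common prefix of their cores lies in $\Lambda$.

The second condition says that the tree branches only at depths in $\Lambda$.

For $m\ge1$, let $K(c,\Lambda,s,m)$ be the complete windmill of this shape. In its tree, a vertex of depth $i\le c$ has $m$ successors if $i\in\Lambda$ and one successor otherwise, and every head has exactly $s$ private parents. For $c=s=0$ we take a DAG without arcs. These DAGs grow with $s$ and $m$ in the subgraph order.

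A shape is *admissible* if $K(c,\Lambda,s,m)\in\mathcal D$ for all $m$. Up to isolated nodes, every windmill of shape $(c,\Lambda,s)$ is a subgraph of $K(c,\Lambda,s,m)$ for large $m$. Therefore, **every windmill of an admissible shape belongs to $\mathcal D$**.

Let $s_0(c,\Lambda)$ be the least $s$ for which $(c,\Lambda,s)$ is not admissible, or $\infty$ if there is none. A shape is admissible exactly if $s<s_0(c,\Lambda)$. Thus admissibility is described by a finite table.

The proof of the next lemma is a weighted tree version of the cleaning step in the delta-system method (Füredi, 1983).

**Lemma 3.2.** *There is a constant $C$, depending only on $\mathcal D$, with the following property. Every windmill $D\in\mathcal D$ of depth $c\le t$ and positive score can be trimmed to a windmill of score at least $f(D)/C$ that has an admissible shape $(c,\Lambda,s)$ with $s\le k$.*

*Proof.* For each pair $(c,\Lambda)$ with finite $s_0=s_0(c,\Lambda)$, fix a number $m_0$ with $K(c,\Lambda,s_0,m_0)\notin\mathcal D$. Let $h\ge1$ be an upper bound on these finitely many numbers $s_0$ and $m_0$. Then, for every shape,
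$$K(c,\Lambda,\min\{s,h\},h)\in\mathcal D\quad\Longrightarrow\quad(c,\Lambda,s)\text{ is admissible.}\tag{1}$$
Indeed, if the shape is not admissible, then $\min\{s,h\}\ge s_0$, and the DAG on the left contains $K(c,\Lambda,s_0,m_0)$.

Let $s_v$ be the number of private parents of a head $v$. Group the heads by the value of $\min\{s_v,h\}$, and keep the group of highest score. This loses a factor of at most $h+1$.

Now start with $\Lambda=\emptyset$ and process the depths $i=c,c-1,\dots,0$. Call a vertex of depth $i$ *wide* if it has at least $h$ successors in the current tree.

- If the heads below wide vertices carry at least half of the current score, keep only these heads and add $i$ to $\Lambda$.
- Otherwise, discard the heads below wide vertices. For each other vertex of depth $i$, keep only the heads below its successor of highest total score.

Each step loses a factor of at most $2h$. The step for depth $i$ does not change the subtree of any surviving vertex of depth $i+1$, so it preserves what the earlier steps achieved.

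At the end, every vertex of depth $i\le c$ has at least $h$ successors if $i\in\Lambda$, and exactly one otherwise. Let $s\le k$ be the largest remaining value of $s_v$. The remaining windmill has shape $(c,\Lambda,s)$. Each of its heads has at least $\min\{s,h\}$ private parents, so it contains $K(c,\Lambda,\min\{s,h\},h)$. This DAG is a subgraph of $D$ and hence lies in $\mathcal D$. By (1), the shape is admissible. We can take $C=(h+1)(2h)^{t+1}$. ∎

## 4 Approximation Algorithms

We begin with polytrees, where a direct argument gives a small constant. We then show how to optimize over the windmills of one shape, and derive the algorithm for general classes.

**Theorem 4.1.** *PT admits a polynomial-time $2\sqrt n$-approximation algorithm.*

*Proof.* Let $r=\lceil\sqrt n\rceil$. Call a non-empty parent set *small* if it has fewer than $r$ nodes, and *large* otherwise. We compute two polytrees and output the better one, $D$.

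The first consists of the single parent set of highest score. The second is found by the greedy algorithm of Harviainen et al. (2026), applied to the small sets. It scans them by decreasing score and accepts a set if its node has no parents yet and no undirected cycle arises. Two opposite arcs count as a cycle.

For completeness, we analyze the greedy step. Fix $\tau>0$, and suppose that it accepts $g$ sets of score at least $\tau$. These form a forest $G$ with at most $(r-1)g$ arcs.

Consider the small parent sets of $D^{\rm opt}$ of score at least $\tau$. At most $g$ of them belong to heads of $G$. Each of the others closes a cycle with $G$. Let $A$ be the forest formed by the arcs of these other sets. Extend $G$ to a maximal forest in $G\cup A$. This forest has at least $|A|$ arcs, so it omits at most $(r-1)g$ arcs of $A$. It also omits an arc from each of the sets that form $A$.

Hence $D^{\rm opt}$ has at most $rg$ small parent sets of score at least $\tau$. Integrating over $\tau$ shows that its small parent sets score at most $r\cdot f(D)$ in total.

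A polytree has at most $n-1$ arcs, so $D^{\rm opt}$ has at most $(n-1)/r$ large parent sets. Each scores at most $f(D)$. Finally, $r+(n-1)/r\le2\sqrt n$, because $(r-\sqrt n)^2\le1$. ∎

The next algorithm uses top-down rounding on a tree, as in Garg et al. (2000). It resolves conflicts in favor of the deeper vertex, so the size of the parent sets enters the factor only once.

**Lemma 4.2.** *Given a shape $(c,\Lambda,s)$, one can find in polynomial time a windmill of this shape whose score is within a factor $O(s+1)$ of the best one. If $\Lambda=\emptyset$, one can find the best one.*

*Proof.* A *candidate* is a triple $\ell=(v,S,\sigma)$, where $S\in\mathcal F_v$ is non-empty, $|S|\le c+s$, and $\sigma$ is a sequence of $c$ distinct nodes of $S$. Its score is $f(\ell)=f_v(S)$. As $c\le t$, there are polynomially many candidates. If $\Lambda=\emptyset$, a windmill of the given shape has at most one head, and we return the best candidate, if there is any.

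Otherwise, let $\Lambda=\{i_1<\dots<i_d\}$. All cores in a windmill of the given shape have the same prefix of length $i_1$. We try every possible prefix and discard the candidates that do not start with it.

**Search tree.** The root of the search tree is the chosen prefix. For $1\le j<d$, its vertices of depth $j$ are the prefixes of length $i_{j+1}$ of the candidates' sequences, each attached to its prefix of length $i_j$. The leaves have depth $d$. They are the candidates, each attached to its prefix of length $i_d$.

The *label* $\lambda(q)$ of a non-root vertex $q$ is the set of nodes that $q$ adds to its predecessor, where a leaf stands for the whole family $\{v\}\cup S$. Labels are non-empty, and along a path from the root they are disjoint. The inner labels on such a path have at most $c$ nodes in total. A leaf label has at most $L=c+s+1$ nodes.

Call a set of leaves a *packing* if the non-root vertices in the union of their root paths have pairwise disjoint labels. We claim that the packings are exactly the windmills of the given shape with the chosen prefix.

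Suppose that the paths of two leaves of a packing separate after depth $j$. Then their families intersect exactly in a common prefix of length $i_{j+1}\in\Lambda$. In particular, the heads are distinct and no head is a parent, so we obtain a DAG. It is a windmill of the given shape.

Conversely, two families of such a windmill intersect exactly in the longest common prefix of their cores, whose length is some $i_{j+1}$. Their paths then coincide down to depth $j$ and have disjoint labels below it. This proves the claim.

**Linear program.** We use a variable $x_q\ge0$ for each vertex, with $x_{\rm root}=1$. We maximize $\sum_\ell f(\ell)x_\ell$ subject to
$$\sum_{q\text{ strictly below }p,\ u\in\lambda(q)}x_q\ \le\ x_p\qquad\text{for all non-leaf vertices }p\text{ and all }u\in V.\tag{2}$$
The indicator vector of the root and the root paths of a packing is feasible. Hence the optimal value $Z$ is at least the score of every packing. Take an optimal solution and delete the vertices of value $0$. By (2), values do not increase along a path from the root.

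**Rounding.** Let $\theta=1/(2d(c+1))$. Every non-root vertex $q$, with predecessor $p$, tosses an independent coin. The success probability is $\theta x_q/x_p$ if $q$ is an inner vertex, and $\theta x_q/(Lx_p)$ if $q$ is a leaf.

A vertex is *reached* if all coins on its root path succeed. Let $z_q$ be the probability of this event. Then $z_q=\theta^jx_q$ for a non-leaf vertex of depth $j$, and $z_\ell=\theta^dx_\ell/L$ for a leaf.

A *rival* of a leaf $\ell$ is a vertex $q'$ outside the root path of $\ell$ whose label meets the label of a vertex $q$ on that path, where $q'$ is at least as deep as $q$. We output the reached leaves that have no reached rival.

**Correctness.** Suppose that two distinct vertices on the paths of output leaves have intersecting labels. Both are reached. One is at least as deep as the other, and it is then a rival of the other's leaf. This is impossible, so the output is a packing.

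Now fix a leaf $\ell$ and condition on its being reached. Let $q'$ be a rival, witnessed by a vertex $q$ and a node $u\in\lambda(q)\cap\lambda(q')$. Let $p$ be the deepest common ancestor of $q'$ and $\ell$. The conditional probability that $q'$ is reached is $z_{q'}/z_p$.

As $q'$ lies strictly below $p$, this probability is at most $\theta x_{q'}/x_p$. If $q=\ell$, then $q'$ is also a leaf, and the probability is at most $\theta x_{q'}/(Lx_p)$.

Sum over all rivals with the same $u$ and $p$. By (2), the sum is at most $\theta$ if $u$ lies in an inner label of the path, and at most $\theta/L$ if $u\in\lambda(\ell)$. There are at most $d$ choices of $p$. So the conditional expected number of reached rivals is at most
$$d\,(c\,\theta+L\cdot\theta/L)=\tfrac12 .$$

The score of the output is at least
$$Y=\sum_{\ell\text{ reached}}f(\ell)\cdot\bigl(1-\text{number of reached rivals of }\ell\bigr),$$
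and we have shown that $\mathbb E[Y]\ge\theta^dZ/(2L)$.

The variable $Y$ is an explicit multilinear polynomial in the coins, with polynomially many terms. We can therefore fix the coins one at a time without decreasing its conditional expectation. This gives a deterministic algorithm with factor $2L/\theta^d$, which is $O(s+1)$ because $d\le c+1\le t+1$. ∎

We can now prove the main algorithmic result.

**Theorem 4.3.** *Let $\mathcal D$ be a sparse monotone class. Then $\mathcal D$-Learning admits a polynomial-time approximation algorithm with factor*
$$O\bigl(\gamma(n)\cdot\min\{k,\sqrt n\}\bigr).$$
*If $\mathcal D$ misses some in-star forest, the factor is $O(\gamma(n))$. Here $\gamma(n)=n^{o(1)}$, and $\gamma(n)=O(1)$ if $\mathcal D$ is uniformly sparse.*

*Proof.* The algorithm stores the finite table of the values $s_0(c,\Lambda)$. It applies Lemma 4.2 to each of the $O(k)$ admissible shapes with $s\le k$. It returns the best of these windmills and the DAG without arcs. All of them belong to $\mathcal D$.

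Assume that $f(D^{\rm opt})>0$. By Lemmas 3.1 and 3.2, there is a windmill $D$ of an admissible shape $(c,\Lambda,s)$ with $s\le k$ and
$$f(D^{\rm opt})=O(\gamma(n))\cdot f(D).$$
The run for this shape is within a factor $O(k)$ of $f(D)$.

Private parents are not shared, so fewer than $\sqrt n$ heads of $D$ have more than $\sqrt n$ of them. There are two cases.

- Suppose these heads carry at least half of $f(D)$. Then one of them alone scores at least $f(D)/(2\sqrt n)$. It forms a windmill of shape $(c,\emptyset,s)$. This shape is admissible by monotonicity, and Lemma 4.2 solves it exactly.
- Otherwise, the other heads carry at least half of $f(D)$. They form a windmill of the admissible shape $(c,\Lambda,\min\{s,\lfloor\sqrt n\rfloor\})$, for which Lemma 4.2 loses a factor $O(\sqrt n)$.

This proves the first bound.

Finally, suppose that $\mathcal D$ misses an in-star forest. Then, for some constant $s^*$, it misses the in-star forest with $s^*$ heads that have $s^*$ parents each. If $\Lambda=\emptyset$, the shape of $D$ is solved exactly. If $\Lambda\neq\emptyset$, then $K(c,\Lambda,s,s^*)\in\mathcal D$ has at least $s^*$ heads with $s$ private parents each, so $s<s^*$. In both cases we lose only a constant factor against $f(D)$. ∎

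Apart from $t$ and the table, the algorithm uses no information about $\mathcal D$. If membership in $\mathcal D$ can be tested in polynomial time, as for fixed treewidth or planarity, then the table is not needed either. We can run all shapes with $s\le k$ and discard the results outside $\mathcal D$.

## 5 Inapproximability

Our lower bounds rest on two known results. In Set Packing, we are given a collection of non-empty sets and look for as many pairwise disjoint ones as possible.

**Theorem 5.1** (Håstad, 1999; Zuckerman, 2007). *For every $\delta>0$, it is NP-hard to distinguish $N$-vertex graphs with independence number at least $N^{1-\delta}$ from those with independence number at most $N^\delta$.*

**Theorem 5.2** (Lee et al., 2025). *Let $\delta>0$, and let $k'$ be a sufficiently large constant. Unless NP ⊆ BPP, the optimal value of Set Packing with sets of size at most $k'$ cannot be approximated in polynomial time within a factor of $k'/(12+\delta)$.*

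A general class need not forbid any particular overlap between two parent sets. However, Lemma 3.1 shows that large overlaps are of little use.

**Theorem 5.3.** *Let $\mathcal D$ be a sparse monotone class that contains all in-star forests.*

1. *Unless P = NP, $\mathcal D$-Learning has no polynomial-time $O(n^{1/2-\epsilon})$-approximation algorithm for any $\epsilon>0$.*
2. *If $\mathcal D$ is uniformly sparse, there is a constant $\beta>0$ such that, for every sufficiently large fixed $k$, there is no polynomial-time $\beta k$-approximation algorithm unless NP ⊆ BPP.*

*Both claims hold even if all listed scores are $0$ or $1$ and each node has at most one non-empty potential parent set.*

*Proof.* Take a Set Packing instance with optimal value $\nu$. Create $t+1$ nodes for every element, called its copies, and one node $v_S$ for every set $S$. The only non-empty potential parent set of $v_S$ consists of all copies of the elements of $S$, and it has score $1$. The copies have only the empty parent set. We claim that
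$$\nu\le f(D^{\rm opt})\le\gamma(n)\cdot\nu.\tag{3}$$

Pairwise disjoint sets give an in-star forest, which proves the first inequality. For the second, apply Lemma 3.1 to $D^{\rm opt}$. We obtain a windmill of depth at most $t$ with at least $f(D^{\rm opt})/\gamma(n)$ heads. Any two of its families share at most $t$ nodes. Two intersecting sets would give at least $t+1$ shared nodes. Hence the heads correspond to pairwise disjoint sets.

By (3), a $\rho$-approximation for $\mathcal D$-Learning determines $\nu$ up to a factor of $\rho\,\gamma(n)$.

For the first claim, we may assume that $\epsilon<1/2$. Take a graph on $N$ vertices. For each vertex, form the set consisting of the vertex and its incident edges. Then $\nu$ is the independence number and $n=O(N^2)$. If $\rho=O(n^{1/2-\epsilon})$, then $\rho\,\gamma(n)\le N^{1-2\epsilon+o(1)}$. By Theorem 5.1 with $\delta=\epsilon/2$, this implies P = NP.

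For the second claim, use Theorem 5.2 with $\delta=1$ and $k'=\lfloor k/(t+1)\rfloor$. The parent sets have size at most $k$, and $\gamma(n)$ is bounded by a constant $\gamma$. So every factor $\rho\le k'/(13\gamma)$ is ruled out. ∎

For minor-closed constraints on the skeleton, we obtain a complete list of the possible exponents.

**Corollary 5.4.** *Let $\mathcal C$ be a non-empty graph class that is closed under taking minors and adding isolated vertices. Assume P ≠ NP. The best polynomial-time approximation factor for learning a DAG with skeleton in $\mathcal C$ is*

1. *$O(1)$, if $\mathcal C$ misses a star forest;*
2. *$O(\sqrt n)$ but not $O(n^{1/2-\epsilon})$ for any $\epsilon>0$, if $\mathcal C$ contains all star forests but not all graphs;*
3. *at most $n$ but not $O(n^{1-\epsilon})$ for any $\epsilon>0$, if $\mathcal C$ contains all graphs.*

*Proof.* In the first two cases $\mathcal C$ excludes a minor, so Theorems 4.3 and 5.3 apply with $\gamma(n)=O(1)$. In the third case, the best single parent set is an $n$-approximation. The lower bound is Corollary 5.4 of Harviainen et al. (2026). Its reduction uses only one node per vertex, so it is not affected by the issue noted in Section 1. ∎

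We finally show that sparsity cannot be weakened to bounded degeneracy. Let $\mathcal D_b$ be the class of DAGs of out-degree at most $b$. It is monotone and contains all in-star forests. Its skeletons are $b$-degenerate, because every non-empty subgraph has a source. Nevertheless, known results on packing with capacities give it an intermediate exponent when $b\ge2$.

**Theorem 5.5.** *For every fixed $b\ge2$, $\mathcal D_b$-Learning admits a polynomial-time $O(n^{1/(b+1)})$-approximation algorithm. Unless P = NP, the exponent cannot be lowered.*

*Proof.* Given weighted sets over $m$ elements, a maximum-weight subcollection that uses each element at most $b$ times can be approximated in polynomial time within $O(m^{1/(b+1)})$ (Raghavan & Thompson, 1987; Srinivasan, 1999). Apply this to the sets $S\cup\{v'\}$ with weights $f_v(S)$, where $v'$ is a new element for each node $v$. Every DAG in $\mathcal D_b$ gives a feasible subcollection.

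In the computed subcollection, keep only the best set of each node. This loses a factor of at most $b$. The resulting digraph has out-degree at most $b$, so it is $(2b+1)$-colorable. Keep the heads in the color class of highest score. Then no head is a parent, and the result lies in $\mathcal D_b$.

For the lower bound, we use the construction of Chekuri and Khanna (2004). Given a graph on $N$ vertices, create a node for each vertex and for each clique of size $b+1$. A vertex $v$ scores $1$ for the parent set consisting of the cliques that contain $v$ and one new node of its own. Thus $n=O(N^{b+1})$.

A set of vertices can be the set of heads exactly if it contains no clique of size $b+1$. If the graph has independence number $\alpha$, the Erdős–Szekeres bound on Ramsey numbers gives
$$\alpha\le f(D^{\rm opt})\le\binom{\alpha+b}{b}\le(\alpha+1)^b.$$
By Theorem 5.1, factors below $N^{1-\delta}/(N^\delta+1)^b$ are NP-hard. The claim follows by choosing $\delta$ small enough. ∎

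## 6 Conclusion

We determined the exponent of the best approximation factor for every sparse monotone class of BNs, assuming P ≠ NP. It is $1/2$ if the class contains all in-star forests, and $0$ otherwise. In particular, polytrees are easier to approximate than general BNs. Allowing the skeleton any fixed treewidth, or any planar structure, changes neither the exponent of $n$ nor the linear dependence on $k$.

Several questions remain. The constants in Theorem 4.3 are large, and it would be useful to have small ones for treewidth two and for planar networks. Our lower bounds use arbitrary local scores, and we do not know whether they persist for scores computed from data. Finally, Corollary 5.4 and Theorem 5.5 show that the exponents $0$ and $1,1/2,1/3,\dots$ all occur for monotone classes. We leave open which other exponents occur, in particular between $1/2$ and $1$.
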